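# On the Solvability of MAPF with Integer Durations: A Complete Polynomial-Time Solver for Point Agents on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Based Search can run forever on an unsolvable multi-agent pathfinding (MAPF) instance. The usual safeguard is a polynomial-time solvability test, but the known tests assume that every action takes one time step. Durations change which instances are solvable, because agents that keep moving around a cycle can outnumber its vertices. We give a complete polynomial-time solver for any number of point agents on an undirected graph whose edges meet only at vertices, with integer edge durations written in binary and unit waits at every vertex. It rests on a min-max theorem: no conflict-free motion holds more agents than steady circulation on a best set of disjoint cycles, with one agent parked at each remaining vertex. Solvability thereby reduces to weighted matching. On crossing-free rectilinear roadmaps with integer coordinates and unit speed, the result extends to disks of radius at most $\sqrt2/4$ with unit waits, and to diamonds of diameter one with real-valued waits. Solvability becomes NP-hard if edges may cross or if durations may depend on direction.

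## 1 Introduction

In multi-agent pathfinding (MAPF) (Stern et al. 2019), each of several agents must travel through a graph from a start vertex to a goal vertex without colliding with the others. In classic MAPF all actions are equally long. In MAPF$_R$ (Walker, Sturtevant, and Felner 2018) each edge has its own duration, and in MAPF$_Q$ (Walker and Sturtevant 2024) these durations are rational.

Optimal solvers such as Conflict-Based Search (CBS) (Sharon et al. 2015) find a solution when there is one, but may fail to halt otherwise. For classic MAPF this is repaired by a polynomial-time solvability test (Kornhauser, Miller, and Spirakis 1984; Yu and Rus 2015). Walker and Sturtevant (2024) point out that no complete polynomial-time solver is known for MAPF$_R$. They name three reasons why the classic tests do not transfer: agents have size, edges may cross, and durations are not uniform. Their remedy is duplicate pruning, which aims at a finite search rather than a polynomial one.

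This paper shows that the third obstacle can be overcome exactly. Consider point agents on an undirected graph without crossings, where every duration is an integer multiple of the duration of a wait. We prove the following.

1. The largest number of agents that the graph can hold, under any motion, is the value of a maximum-weight packing of disjoint cycles (Theorem 4).
2. Solvability is decidable, and a solution can be constructed, in time polynomial in the size of the graph and the number of *bits* of the durations. Every solvable instance has a solution whose makespan is polynomial in the number of vertices and linear in the longest duration (Theorem 13).

We then extend the solver to certain agents with size and to real-valued waits (Section 6). Finally, we show that crossings make solvability NP-hard, and so do direction-dependent durations (Section 7).

## 2 Problem Definition

Let $G=(V,E)$ be a simple, connected, undirected graph with $n\ge2$ vertices. A disconnected graph can be treated one component at a time. Each edge $e$ has a positive integer *duration* $\ell(e)$, written in binary, and $\ell_{\max}$ is the largest duration. We regard $e$ as a segment of length $\ell(e)$, and write $\widehat G$ for the space obtained by gluing these segments at the vertices. The graph need not be planar, but its edges meet only at common endpoints.

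An agent that is at a vertex at an integer time either *waits* there for one time unit or *moves* along an incident edge at unit speed. It cannot stop or turn inside an edge. Two agents *conflict* if they are at the same point of $\widehat G$ at the same time. Thus several agents may follow each other along one edge. After rescaling time, this is MAPF$_Q$ with point agents, no crossings, and a wait of one unit of the time resolution at every vertex.

A *schedule* is a conflict-free family of such trajectories, defined for all real times, past and future. A *configuration* places the $k\ge1$ agents on distinct vertices. An *instance* consists of $G$, $\ell$, a start configuration $S$ and a goal configuration $S^*$. A *solution* is a schedule that is in $S$ up to time 0 and in $S^*$ from some time on. The least such nonnegative time is its *makespan*.

Since durations are binary, we write solutions as lists of *instructions*: traverse an edge, wait for $d$ units, or follow a given cycle for $d$ units.

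The *classic instance* is obtained by setting all durations to 1. Each of its time steps decomposes into *simple moves*, in which one agent goes to an empty neighbor, and *rotations*, in which all agents on a cycle advance by one vertex. Both can be executed under any durations within $\ell_{\max}$ time units, by letting the moving agents leave together. So a solution of the classic instance always gives a solution of the original one.

## 3 Background and Motivation

Kornhauser, Miller, and Spirakis (1984) solved the classic problem with simple moves in polynomial time. Auletta et al. (1999) gave a linear-time test for trees, and Yu and Rus (2015) added rotations. These works sort agents into classes whose members can be exchanged. Section 5.3 follows that plan and uses their exchange at a vertex of degree three.

Solvers for variants with integer durations are given by Barták, Švancara, and Vlk (2018) and Fan et al. (2026). Yehoshua, Felner, and Stern (2026) make CBS complete for classic MAPF by merging agents. They also report a counterexample to the termination of the pruning rule of Walker and Sturtevant, which we do not use. For large disks that move one at a time, solvability is NP-hard (Agafonov and Yakovlev 2025) and in fact PSPACE-complete (Zhang, Kamiyama, and Yoshiwatari 2026). We know of no earlier polynomial-time solvability test for the problem of Section 2.

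The following *bay instance* shows why durations matter. Take a 2-edge-connected graph $H$, and attach at a vertex $w$ a path of $k\ge2$ new vertices with unit durations. Put agents $1,\dots,k$ on the new vertices, in order from $w$. The goal is to interchange the last two. To do so, all $k$ agents must get into $H$.

Two shortcuts suggest themselves. One is to ignore the durations. The other is to subdivide each edge into unit edges, which wrongly lets agents stop and turn inside it. Table 1, computed from Theorem 13, shows that both fail.

| Bay $H$ | Durations ignored | Correct value | Edges subdivided |
|---|---|---|---|
| Triangle with durations 1, 1, 2 | 3 | 4 | 4 |
| $K_{2,3}$ with all durations 2 | 5 | 9 | 11 |
| $K_4$ with all durations 10 | 4 | 40 | 58 |

*Table 1: The largest $k$ for which the bay instance is solvable.*

It is easy to store agents by circulating them on disjoint cycles. The difficulty is to prove that nothing is gained by irregular motion, in which edges change direction and streams of agents split and merge. Our proof shifts time by dual variables, as Ford and Fulkerson (1958) did for dynamic flows. Flow arguments do not see head-on conflicts, so we add a parity argument that looks both forward and backward in time.

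We use three published results. Here $\delta(U)$ is the set of edges with exactly one end in $U$, and $x(F)=\sum_{e\in F}x_e$.

**Fact A** (Yu and Rus 2015). Classic solvability is decidable in linear time, and a solvable instance can be solved by simple moves and rotations in time $O(n^3)$. On a 2-edge-connected graph that is not a cycle, the rotations generate a group containing all even permutations of the vertices.

**Fact B** (Edmonds 1965; Schrijver 2003, Chapter 30). A *2-factor* is a set of vertex-disjoint cycles covering all vertices. A maximum-weight 2-factor can be found in polynomial time by weighted matching. The convex hull of the incidence vectors of 2-factors is given by $0\le x\le 1$, by $x(\delta(v))=2$ for all $v$, and by
$$x(\delta(U)\setminus F)-x(F)\ge 1-|F|\qquad\text{for all } U \text{ and all } F\subseteq\delta(U)\text{ with }|F|\text{ odd}.\tag{1}$$

**Fact C** (Edmonds and Johnson 1973; Schrijver 2003, Chapter 29). Let a connected graph have rational weights $c_e\ge0$, a vertex $w$, and a vertex set $T$ of even size. A *$T$-join* is an edge set whose vertices of odd degree are exactly $T$. The minimum weight of a $T$-join equals the maximum of $\sum_U z_U$. Here $z_U\ge0$ is indexed by the sets with $|U\cap T|$ odd, and $\sum_{U:e\in\delta(U)}z_U\le c_e$ for every $e$. The maximum is attained by a rational $z$ whose support consists of sets avoiding $w$ and is *laminar*, meaning that any two of its sets are nested or disjoint.

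## 4 Mechanics of the Solvability Test

**Definition 1 (Capacity).** A *packing* $C$ of a connected graph $H$ is a possibly empty set of vertex-disjoint cycles. Let $\ell(C)$ be the total duration of its edges. Define
$$\operatorname{cap}(H)=\max_C\ \ell(C)+|V(H)\setminus V(C)|,$$
$$\operatorname{cap}(H,w)=\max_C\ \ell(C)+|V(H)\setminus (V(C)\cup\{w\})|.$$
A packing attaining $\operatorname{cap}(H)$ is *optimal*. A vertex is *live* if some optimal packing covers it, and *dead* otherwise.

Since all values are integers,
$$\operatorname{cap}(H,w)=\begin{cases}\operatorname{cap}(H)&\text{if } w\text{ is live},\\ \operatorname{cap}(H)-1&\text{if } w\text{ is dead}.\end{cases}\tag{2}$$
The empty packing shows that $\operatorname{cap}(G)\ge n\ge k$. No cycle uses a bridge, so $\operatorname{cap}$ is additive over the two sides of a bridge, and optimal packings can be chosen independently on the two sides. In particular, a vertex is live in $G$ exactly when it is live in its side.

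To compute capacities, form $H^+$ by adding, for each vertex $v$, a new triangle $v'v''v'''$ and the edges $vv'$ and $vv''$. A 2-factor of $H^+$ uses either this triangle or the 4-cycle $vv'v'''v''$. The restrictions to $H$ of these 2-factors are exactly the packings. Put $b_w=0$ and $b_v=\frac12$ for $v\neq w$. For a packing with incidence vector $x$, the quantity maximized in $\operatorname{cap}(H,w)$ is
$$\sum_e \ell(e)x_e+\sum_v b_v\bigl(2-x(\delta(v))\bigr).\tag{3}$$
Taking $b_w=\frac12$ gives $\operatorname{cap}(H)$ instead. Since (3) is affine in $x$, Fact B computes both capacities in polynomial time.

A *corridor* is a path $P=v_0\dots v_m$ of $m\ge1$ bridges whose inner vertices have degree 2 and whose ends do not. Deleting its edges and inner vertices leaves two *sides*, $X\ni v_0$ and $Y\ni v_m$. For a given corridor we always write
$$\alpha=\operatorname{cap}(X,v_0),\qquad\beta=\operatorname{cap}(Y,v_m).$$
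The *coordinate* of a point of $\widehat G$ is its distance from $v_0$, taken with a minus sign on $\widehat X$. It is continuous. Each value in $[0,\ell(P)]$ is taken at exactly one point, which lies on $P$.

**Definition 2 (Wall).** A *wall* is a pair $(P,j)$, where $P$ is a corridor and $j$ is an integer with $\alpha\le j\le k-\beta$. Its *left set*, at a given moment, consists of the $j$ agents with the smallest coordinates. The wall *separates* two agents if its left set contains exactly one of them.

Lemma 5 shows that left sets are well defined. Reversing $P$ replaces $j$ by $k-j$ and the left set by its complement. The test is shown in Algorithm 1.

**Algorithm 1: Solvability test**

```
1  if G is a cycle or k = cap(G):
2      return the answer of the Yu–Rus test on the classic instance
3  for each corridor P = v0 ... vm with sides X and Y:
4      α ← cap(X, v0);  β ← cap(Y, vm)
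5      for j = α, ..., k − β:
6          if the left sets of (P, j) in S and S* differ:
7              return "unsolvable"
8  return "solvable"
```

A bay instance has one corridor, with $\alpha=\operatorname{cap}(H,w)$ and $\beta=0$. The left sets can differ only for $j=k-1$, so the test accepts exactly when $k\le\operatorname{cap}(H,w)$.

## 5 Theoretical Analysis

The proof that Algorithm 1 is correct has three parts. We first bound the number of agents in a subgraph, which shows that no agent crosses a wall. We then build schedules from circulating cycles. Last, we use those schedules to exchange any two agents that no wall separates.

### 5.1 The Capacity Bound

**Lemma 3.** *Let $H$ be connected and let $w\in V(H)$. There are an even integer $N>0$, integers $A_w\ge0$ and $A_v\ge N/2$ for $v\ne w$, and a laminar list $\mathcal U$ of subsets of $V(H)\setminus\{w\}$, with repetitions allowed, such that the following holds. Put $R_e=N\ell(e)-A_u-A_v$ for $e=uv$, and $E^+=\{e:R_e>0\}$. Then:*

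1. *$|\delta(U)\cap E^+|$ is odd for every $U\in\mathcal U$.*
2. *Each edge $e$ lies in $\delta(U)$ for at most $|R_e|$ entries of $\mathcal U$.*
3. *$N\operatorname{cap}(H,w)=2\sum_vA_v+\sum_{e\in E^+}R_e-|\mathcal U|$.*

*Proof.* Call an edge set *even* if all its degrees are even, and let $\mathcal E$ be the convex hull of the even edge sets of $H$. We claim that every $x\in\mathcal E$ with $x(\delta(v))\le2$ for all $v$ is a convex combination of packings.

Extend $x$ to $H^+$ by mixing, at each $v$, the triangle with weight $x(\delta(v))/2$ and the 4-cycle with the remaining weight. The extension has degree 2 everywhere and is a convex combination of even edge sets. An even edge set meets $\delta(U)$ in an even number of edges, so it satisfies (1). By Fact B, the extension is a convex combination of 2-factors. Restricting these to $H$ proves the claim.

Thus $\operatorname{cap}(H,w)$ is the maximum of (3) over $x\in\mathcal E$, subject to $x(\delta(v))\le2$. By linear programming duality, these constraints can be moved into the objective with rational multipliers $y_v\ge0$ without changing the maximum. With $a_v=b_v+y_v$ and $r_e=\ell(e)-a_u-a_v$, this gives
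$$\operatorname{cap}(H,w)=2\sum_va_v+\max\{r(M):M\text{ even}\}.$$

Let $T$ be the set of vertices of odd degree in $E^+=\{e:r_e>0\}$. A set $M$ is even exactly when $J=M\triangle E^+$ is a $T$-join, and then $r(M)=r(E^+)-\sum_{e\in J}|r_e|$. Fact C, with weights $|r_e|$, provides a rational $z$ with laminar support avoiding $w$ and
$$\operatorname{cap}(H,w)=2\sum_va_v+r(E^+)-\sum_Uz_U.$$
Let $N$ be an even common denominator, put $A_v=Na_v$, and list each $U$ exactly $Nz_U$ times. Properties 2 and 3 are immediate. Property 1 holds because $|\delta(U)\cap E^+|\equiv|U\cap T|\pmod 2$. ∎

**Theorem 4.** *Let $H$ be a connected subgraph of $G$, and let $w\in V(H)$. Suppose that every edge of $G$ at a vertex of $V(H)\setminus\{w\}$ belongs to $H$. Then in every schedule, at every time, at most $\operatorname{cap}(H,w)$ agents are in $\widehat H\setminus\{w\}$. Consequently, the largest number of agents in a schedule on $G$ is exactly $\operatorname{cap}(G)$.*

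*Proof.* Agents reach and leave $w$ only at integer times. It therefore suffices to bound the number $K$ of agents that are in $\widehat H\setminus\{w\}$ throughout an interval $(t_0,t_0+1)$, where $t_0$ is an integer.

Of each such trajectory, keep only the *trip* from its last visit to $w$ at a time at most $t_0$ to its first visit to $w$ at a time at least $t_0+1$. A trip is unbounded in a direction in which there is no such visit. It is a sequence of *visits* $(v,t)$ to vertices at integer times, linked by moves in $H$ and by waits at vertices other than $w$.

*Cells and tokens.* Take the data of Lemma 3 and create the following rows of *cells*:

- for each vertex $v$, a row of $2A_v$ positive cells;
- for each edge $e$, a row of $|R_e|$ cells between its ends, positive if $R_e>0$ and negative if $R_e<0$;
- for each $v\ne w$, a wait row of $2A_v-N$ negative cells.

For each trip and each $i\in\{0,\dots,N-1\}$, a *token* follows the trip through the rows. It runs through the vertex row for each visit, through the edge row in the direction of travel for each move, and through the wait row for each wait. Vertex rows and wait rows are always run in the same direction.

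The token carries a clock, which rises by 1 in a positive cell and falls by 1 in a negative cell. For a visit $(v,t)$, the clock reads $Nt+i-A_v$ before the vertex row and $Nt+i+A_v$ after it. The lengths of the edge rows and wait rows make these readings consistent. A passage through a cell is *at tick $s$* if the clock goes from $s$ to $s+1$ or from $s+1$ to $s$. Each tick has finitely many passages. We need two properties.

**(P1)** A positive cell has at most one passage at each tick.

**(P2)** Passages in opposite directions through a positive edge cell are at least two ticks apart.

For (P2), let the earlier of the two moves go from $u$ to $v$ and arrive at time $t$. Since there is no head-on conflict, the other leaves $v$ at time $t$ or later. Trips leave $w$ only up to time $t_0$ and reach it only from time $t_0+1$ on, so $v\neq w$. On the edge row, the clock of the first token is at most $Nt+N-1-A_v$, and that of the second is at least $Nt+A_v$. The second number is larger because $2A_v\ge N$. This proves (P2).

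For (P1), it remains to consider two passages in the same direction. They belong to different pairs $(t,i)$, where $t$ is the time of the visit or departure, because a vertex holds one agent at a time. Hence their values of $Nt+i$ differ, and so do their ticks.

*Load and slack.* For a set $W$ of cells, let $\operatorname{load}(W,s)$ be the number of passages at tick $s$ through positive cells of $W$, minus the number through negative cells of $W$. Let $\operatorname{slack}(W,s)$ be the number of positive cells of $W$ minus $\operatorname{load}(W,s)$. Slack is additive, and by (P1) it is nonnegative on every cell.

Suppose a token runs through a stretch of cells, starting with clock $c$ and ending with clock $c'$. By telescoping, its contribution to the load at tick $s$ is
$$\mathbf 1[c\le s]-\mathbf 1[c'\le s].\tag{4}$$
This also holds for unbounded stretches, with $c=-\infty$ or $c'=+\infty$.

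Put $s_0=Nt_0+N-1$. Every token starts with clock at most $s_0$ and ends with clock above $s_0$. So the total load at tick $s_0$ is $NK$. The number of positive cells is $2\sum_vA_v+\sum_{e\in E^+}R_e$. By property 3 of Lemma 3, it is enough to show that the total slack is at least $|\mathcal U|$ at every tick.

*Fences.* Arrange $\mathcal U$ as a forest under inclusion, chaining equal sets in any order. For an edge $uv$, the entries that contain $u$ but not $v$ form a chain. Give them consecutive cells of the edge row, starting at the $u$ end with the smallest entry. Do the same from the $v$ end. By property 2, no cell is given out twice.

The cells given to $U$ form its *fence* $F(U)$, which has one cell on each edge of $\delta(U)$. Its *interior* $I(U)$ consists of:

- the vertex rows and wait rows of the vertices of $U$;
- the rows of the edges with both ends in $U$;
- on each edge of $\delta(U)$, the cells between $U$ and the fence cell.

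If $U'$ is a child of $U$, then $I(U')\cup F(U')\subseteq I(U)$. For disjoint entries, the sets $I\cup F$ are disjoint.

Since $w\notin U$, no token starts or ends in $I(U)$. A token enters $I(U)$ exactly when it has just passed a fence cell inward. It exits exactly when it is about to pass a fence cell outward. Applying (4) to each stay in $I(U)$ gives
$$\operatorname{load}(I(U),s)-\operatorname{load}(I(U),s-1)=\#\{\text{entries at clock }s\}-\#\{\text{exits at clock }s\}.\tag{5}$$

*Induction.* Let $d(U)$ be the number of entries of $\mathcal U$ in the subtree of $U$, including $U$ itself. We show that
$$\operatorname{slack}(I(U)\cup F(U),s)\ge d(U)\quad\text{for all } s.$$
By induction over the children, $I(U)$ has slack at least $d(U)-1$ at every tick. If $F(U)$ has positive slack at tick $s$, we are done.

Otherwise, at tick $s$ each positive fence cell has exactly one passage, and no negative fence cell has any. Let $p$ of these passages be inward and $q$ outward. By property 1, $p+q$ is odd, so $p\ne q$.

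*Case $p>q$.* There are at least $p$ entries at clock $s+1$. An exit at clock $s+1$ is followed by an outward passage, either through a negative fence cell at tick $s$ or through a positive one at tick $s+1$. There are none of the first kind. By (P1) and (P2), there are at most $q$ of the second kind. By (5), the load of $I(U)$ is larger at tick $s+1$ than at tick $s$.

*Case $q>p$.* There are at least $q$ exits at clock $s$. An entry at clock $s$ is preceded by an inward passage, either through a negative fence cell at tick $s$ or through a positive one at tick $s-1$. There are none of the first kind and at most $p$ of the second. By (5), the load of $I(U)$ is larger at tick $s-1$ than at tick $s$.

In both cases, the slack of $I(U)$ at tick $s$ exceeds its slack at a neighboring tick. Hence it is at least $d(U)$, which completes the induction. Summing over the roots of the forest gives total slack at least $|\mathcal U|$. Therefore $K\le\operatorname{cap}(H,w)$.

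For the last claim, attach a new leaf $w$ to $G$ and let $H$ be the resulting graph. Then $\operatorname{cap}(H,w)=\operatorname{cap}(G)$, which gives the upper bound. To attain it, fill each cycle of an optimal packing with agents circulating at unit spacing, and park one agent at every other vertex. ∎

**Lemma 5.** *In every schedule of $k$ agents, the left set of a wall $(P,j)$ is well defined and constant in time. It contains every agent that is ever in $\widehat X\setminus\{v_0\}$, and no agent that is ever in $\widehat Y\setminus\{v_m\}$.*

*Proof.* By Theorem 4, at most $\alpha\le j$ agents have a negative coordinate, and at most $\beta\le k-j$ have a coordinate above $\ell(P)$. If the $j$-th and $(j+1)$-th smallest coordinates were equal, their common value would therefore lie in $[0,\ell(P)]$. Two agents would then be at the same point. So these coordinates always differ, and by continuity the left set never changes. The last statement follows from the same two bounds. ∎

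### 5.2 Holding Patterns

We turn to constructing solutions. A *core* is a 2-edge-connected component of $G$ with more than one vertex. A *junction* is a vertex of degree at least 3 that lies on no cycle. A *hub* is a core or a junction. Each end of a corridor is a leaf or belongs to a hub.

A packing of $G$ is *good* if it is optimal and has a cycle in every core. Adding a disjoint cycle never lowers the value of a packing, so every optimal packing extends to a good one.

Given a good packing, call its cycles *rings*. Each cycle of $G$ has a direction, fixed once by any rule. The *nodes* are the rings and the uncovered vertices. A ring $Z$ has capacity $\ell(Z)\ge3$, and an uncovered vertex has capacity 1. The capacities sum to $\operatorname{cap}(G)$. Two distinct nodes are adjacent if an edge of $G$ joins them.

**Definition 6 (Pattern).** A *pattern* consists of a good packing, an assignment of the agents to nodes within their capacities, and a cyclic order of the agents on each ring. A core is *calm* if none of its rings has more agents than vertices. There are two *operations*.

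- A *transfer* takes one agent to an adjacent node that is not full. If that node is a ring, the agent may be inserted anywhere in the cyclic order.
- A *reset* of a calm core first places the agents of each of its rings on distinct vertices of that ring, in any way that respects their cyclic order. It then performs at most one rotation in the core. Finally, it replaces the rings in the core by those of any good packing, and reads off the new assignment and cyclic orders.

Each operation can be undone by another. Deleting an agent from a valid sequence of operations leaves a valid sequence. A configuration and a good packing determine a pattern, which we say is *read off* from the configuration. Patterns read off from the same configuration are connected by resets.

A schedule *holds* a pattern at an integer time if each agent is at its node, the agents on each ring are in the given cyclic order, and those inside an edge are moving in the ring's direction. Such a schedule can be continued forever, by letting the rings circulate and the other agents wait.

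**Lemma 7.** *A schedule that holds a pattern can be continued so that it holds the result of any given operation. If the pattern is read off from a configuration, the schedule can also be brought to rest in that configuration. Each continuation takes $n^{O(1)}\ell_{\max}$ time units and $n^{O(1)}$ instructions, and is computable in polynomial time.*

*Proof.* Consider a ring of length $L$ with $m$ agents, where $0<m<L$. In the frame that circulates with the ring, the agents occupy distinct *slots* in $\mathbb Z_L$. An agent with $d$ empty slots directly behind it can fall back by $d$ slots, by waiting $d$ units at its next vertex. This takes at most $2L$ time units.

We show that any assignment of slots with the same cyclic order can be reached. Lift the current slots to integers $p_1<\dots<p_m<p_1+L$. Lift the targets to $q_1<\dots<q_m<q_1+L$, with $p_1-L<q_m\le p_1$. In one round, agents $i=1,\dots,m$ fall back in turn. Each stops when it reaches $q_i$ or is directly ahead of agent $i-1$, where agent 0 means agent $m$ shifted by $-L$. By induction, after $r\ge1$ rounds agent $i$ is at
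$$\max\{q_i,\ p_m-m+i-r(L-m)\}.$$
Since $p_m-q_1<3L$ and $L/(L-m)\le m+1$, it follows that $3(m+1)$ rounds suffice. So any ring that is not full can be *rephased* within $\Theta=6k(k+1)n\ell_{\max}$ time units.

To transfer an agent $x$ along an edge $uv$, choose the first integer time $t$, at least $\Theta$ units ahead, at which $x$ is at $u$. If the receiving node is a ring, rephase it beforehand. We arrange that the slot passing $v$ at time $t+\ell(uv)$ is empty and lies at the required place in the cyclic order. Then send $x$ along $uv$ at time $t$. This edge belongs to no ring, so $x$ meets no one.

To stop a ring that is not full in a prescribed placement, rephase it so that its agents are at the prescribed vertices exactly $\Theta$ units from now. A full ring in a calm core has only unit edges. It passes through every placement with its cyclic order within one lap, and can be stopped then. Once the rings of a core have stopped, the rotation is executed as in Section 2, and the new rings start to circulate. This realizes a reset. Stopping all rings proves the second claim. ∎

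We often *shift* agents, in the following sense. Within a connected set of nodes, any distribution of agent counts can be turned into any other that has the same total and respects the capacities. At most $kn$ transfers are needed. To pass one unit from a node with a surplus to a node with a deficit, follow a path between them. If the next node has room, transfer an agent to it and continue from there. If it is full, first pass a unit onward from it, and then refill it. Shifting also works while up to two chosen agents on rings stay fixed, because each node keeps capacity at least 1 for the others.

### 5.3 Exchanging Agents

Throughout this subsection, $G$ is not a cycle and $k<\operatorname{cap}(G)$. Fix a configuration $S$, a pattern $Q_0$ read off from it, and the set $\mathcal Q$ of patterns reachable from $Q_0$ by operations. A *walk* is a sequence of operations. Left sets are taken in $S$.

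Relabeling the agents commutes with the operations. So a relabeling that maps one pattern of $\mathcal Q$ into $\mathcal Q$ maps $\mathcal Q$ onto itself, and these relabelings form a group. Write $x\sim y$ if $x=y$ or the transposition $(x\,y)$ is in this group. This is an equivalence relation.

**Definition 8 (Member).** An agent is *free at a core* in a pattern if it is on a ring of the core, or if it is in the core and the core is calm.

The *branches* of a junction $u$ are the components of $G-u$. A branch $D$ is *open* if it holds fewer than $\operatorname{cap}(D)$ agents. Its *door* is its node adjacent to $u$. An agent is *free at $u$* if it is at $u$ and at least two branches are open.

A *member* of a hub is an agent that is free at it in some pattern of $\mathcal Q$.

**Lemma 9.** *If $x$ and $y$ are members of the same core $B$, then $x\sim y$.*

*Proof.* First let both be free in the same pattern. If $B$ is not calm, both are on rings. Keeping them fixed, shift the others until no node has more agents than vertices. This is possible because $k\le n$. So we may assume that $B$ is calm. Resets now perform arbitrary sequences of rotations in $B$.

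If $B$ is not a cycle and contains a cycle with an even number of vertices, then one rotation is an odd permutation. By Fact A, rotations then give every permutation of $V(B)$, and $x\sim y$.

Otherwise, bring $x$ and $y$ onto one ring $Z$ of $B$. This is trivial if $B$ is a cycle. If it is not, it follows from Fact A, because the even permutations of at least four points are 2-transitive. There is a node other than $Z$. If there were not, $Z$ would span $G=B$ and have a chord, which creates a cycle with an even number of vertices.

Keeping $x$ and $y$ fixed, shift the others so that some node adjacent to $Z$ is not full. This is possible because $k<\operatorname{cap}(G)$. Now any agent of $Z$ can go to that node and return at any place in the cyclic order. So $Z$ can be reordered arbitrarily with no other change, and $x\sim y$.

In general, take a walk from a pattern where $x$ is free to one where $y$ is free. Whenever $B$ contains an agent, it has a free agent. Two consecutive patterns in which $B$ is occupied have a common free agent. This is clear for a reset. For a transfer there are two cases.

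- If both patterns have agents on rings of $B$, the two sets of such agents are nested and nonempty.
- Otherwise, each pattern has at most one agent on rings of $B$, so $B$ is calm in both. The two sets of agents in $B$ are nested and nonempty.

It remains to treat a stretch in which an agent $x'$ leaves $B$ empty and a different agent $y'$ is the next to enter. Instead, let $x'$ stay and move onto a ring of $B$. Replay the stretch with $x'$ deleted and with resets of $B$ omitted. Then $y'$ can still enter, and $x'$ and $y'$ are both free. Chaining these equivalences gives $x\sim y$. ∎

**Lemma 10.** *If $x$ and $y$ are members of the same junction $u$, then $x\sim y$.*

*Proof.* We use the standard exchange:

$(*)$ If $z$ is at $u$, $z'$ is in the door of a branch, and two other branches are open, then $z\sim z'$.

To see this, shift within the two open branches so that their doors have room. Send $z$ to the first door and $z'$ through $u$ to the second. Then send $z$ through $u$ to the former place of $z'$, and send $z'$ to $u$.

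Take a walk from a pattern $Q$ where $x$ is free to a pattern $Q'$ where $y$ is free. By transitivity, we may assume that $x\ne y$ and that no pattern in between has an agent free at $u$. The first operation then takes $x$ into a branch $D$, and the last brings $y$ from a branch $D'$.

Any agent that comes to $u$ in between leaves its own branch open. Since the agent is not free, no other branch is open, so it returns to the same branch. The operations in between therefore split by branch into sequences that are valid independently of each other. Moreover, every branch other than $D$ and $D'$ holds equally many agents in $Q$ and $Q'$.

*Case 1: some branch $D_0\notin\{D,D'\}$ is full.* Let $z$ be an agent in its door in $Q$. By $(*)$, $x\sim z$. Replay the walk without the operations of $D_0$. It ends with $y$ free at $u$ and with $z$ still in the door of the full branch $D_0$. By $(*)$, $y\sim z$.

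*Case 2: all branches other than $D$ and $D'$ are open.* Put $D_1=D$ if $D\ne D'$. Otherwise let $D_1$ be any other branch. Starting from $Q$, send $x$ to the door of $D_1$, first shifting within $D_1$ if necessary. Replay only the operations of $D'$, with $x$ deleted, and bring $y$ to $u$. Now $D'$ is open. So is any third branch, since it differs from $D$ and $D'$ and has not been touched. By $(*)$, $x\sim y$. ∎

The next lemma shows that the capacities in Definition 2 are exactly the thresholds for reaching a hub.

**Lemma 11.** *Let $P=v_0\dots v_m$ be a corridor. Take a pattern of $\mathcal Q$ whose packing covers $v_0$ if $v_0$ is live. Suppose that $x$ is in the node of $v_i$ for some $i\ge1$, and that fewer than $\alpha$ agents are in $X\cup\{v_1,\dots,v_{i-1}\}$. Then transfers can bring those agents into $X$ and bring $x$ to the node of $v_0$, without moving anyone else. Moreover, $v_0$ belongs to a hub, and $x$ is a member of it.*

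*Proof.* Since $\alpha\ge1$, the vertex $v_0$ is not a leaf, so it belongs to a hub. Shift the agents ahead of $x$ into $X$, leaving a vacancy in the node of $v_0$. If $v_0$ is dead, (2) allows a second vacancy in any chosen adjacent node of $X$. Then move $x$ to the node of $v_0$.

If $v_0$ is live, $x$ is now on a ring and is free. If $v_0$ is a junction, the branch with the second vacancy is open, and so is the branch from which $x$ came. Again $x$ is free.

Otherwise, $v_0$ is a dead vertex of a core. Contracting the rings keeps the core 2-edge-connected, so $v_0$ lies on a cycle of nodes, possibly formed by two parallel edges. This cycle contains a ring. If it did not, adding it to the packing would give an optimal packing that covers $v_0$.

Choose the second vacancy in the next node of this cycle, and move $x$ there. While $x$ is not on a ring, shift the vacancy it has just left around the rest of the cycle to the node ahead of it, and advance $x$. In this way $x$ reaches a ring. ∎

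**Lemma 12.** *If no wall separates $x$ and $y$, then $x\sim y$.*

*Proof.* **Step 1: every agent $z$ is a member of a hub or is separated from every other agent.**

Consider $S$. If $z$ is in a core, or at a junction with two open branches, it is free in $Q_0$. Otherwise, choose a corridor $P$ containing the vertex of $z$. If that vertex is a junction, it has exactly one open branch because $k<\operatorname{cap}(G)$, and we choose the corridor leading into that branch. Let $z$ have the $j$-th smallest coordinate.

If $j>\alpha$ and $k+1-j>\beta$, then $(P,j-1)$ and $(P,j)$ are walls. Their left sets differ only in $z$, so $z$ is separated from every other agent.

Otherwise, after reversing $P$ if necessary, $j\le\alpha$. Then $z$ is not at $v_0$. If it were, either $v_0$ would be a leaf and $\alpha=0$, or $v_0$ would be a junction with $X$ full and $j=\operatorname{cap}(X)=\alpha+1$. So Lemma 11 applies to a suitable pattern read off from $S$, and $z$ is a member of a hub.

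**Step 2: if a corridor joins two hubs and carries no wall, the hubs have a common member.**

Here $\alpha,\beta\ge1$ and $\alpha+\beta\ge k+1$. Put $j=\min(k,\alpha)$, so that $1\le k-j+1\le\beta$. Choose a good packing that covers each live end of the corridor, and read off a pattern from $S$. Shift until $X$ holds $j-1$ agents and $Y$ holds $k-j+1$, with some agent $z$ in the node of $v_m$.

By Lemma 11, $z$ is a member of the hub of $v_0$. The same lemma brings $z$ to the node of $v_0$, with the inner vertices empty and with $k-j<\beta$ agents in $Y$. By Lemma 11 for the reversed corridor, $z$ is also a member of the hub of $v_m$.

**Step 3: a wall on $P$ separates the members of hubs in $X$ from the members of hubs in $Y$.**

Let $z$ be free at a hub in $X$ in some pattern of $\mathcal Q$. By Lemma 7, a schedule starting from $S$ holds that pattern. The schedule can be continued so that $z$ is in $\widehat X\setminus\{v_0\}$:

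- On a ring, $z$ circulates.
- In a calm core, a rotation moves $z$ along an edge of the core.
- At a junction, $z$ is already there unless the junction is $v_0$. In that case one of the two open branches lies in $X$, and $z$ can enter it.

By Lemma 5, $z$ is in the left set. Symmetrically, members of hubs in $Y$ are not.

Now let $x\neq y$ be separated by no wall. By Step 1, both are members of hubs. Contracting the cores turns $G$ into a tree, in which the path between these hubs consists of corridors joining consecutive hubs. By Step 3, none of these corridors carries a wall. By Step 2, consecutive hubs have a common member. Lemmas 9 and 10 give $x\sim y$. ∎

### 5.4 Completeness and Running Time

Lemmas 5 and 12 now give the main result.

**Theorem 13.** *Consider an instance as in Section 2: point agents on a connected undirected graph without crossings, with integer durations and unit waits.*

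1. *If $G$ is a cycle or $k=\operatorname{cap}(G)$, the instance is solvable exactly when its classic instance is.*
2. *Otherwise, it is solvable exactly when every wall has the same left set in $S$ and $S^*$.*

*Hence Algorithm 1 decides solvability in polynomial time. For a solvable instance, a solution with $n^{O(1)}$ instructions and makespan $n^{O(1)}\ell_{\max}$ can be computed in polynomial time.*

*Proof.* *Part 1.* A classic solution gives a solution, with the stated bounds by Fact A. We prove the converse.

On a cycle, every schedule preserves the cyclic order of the agents. Any two configurations with the same cyclic order are connected by simple moves and rotations.

If $k=\operatorname{cap}(G)$, then $k=n=\operatorname{cap}(G)$. So every edge on a cycle has duration 1, and each side $X$ of a bridge has $\operatorname{cap}(X)=|V(X)|$. Suppose a solution uses a bridge. Let the first such move start at time $t$ and lead from a vertex $w$ toward a side $X$. At time $t$ every vertex is occupied. Let $H$ consist of $X$, the bridge and $w$. At time $t+\frac12$ there are $|V(X)|+1$ agents in $\widehat H\setminus\{w\}$, whereas $\operatorname{cap}(H,w)=|V(X)|$. This contradicts Theorem 4. So the solution uses only unit edges and is a classic solution.

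*Part 2.* Necessity is Lemma 5. For sufficiency, first use simple moves to reach a configuration that occupies the same vertices as $S^*$. This is a shift with all capacities equal to 1. By Lemma 5 it changes no left set, so we may assume that $S$ itself occupies these vertices.

In a configuration, the vertices occupied by a left set depend only on the set of occupied vertices. So for each occupied vertex, no wall separates its agent in $S$ from its agent in $S^*$. By Lemma 12, the relabeling $\pi$ that turns $S$ into $S^*$ preserves each class of $\sim$. Hence $\pi Q_0\in\mathcal Q$. This pattern is read off from $S^*$, so Lemma 7 gives a solution.

*Running time.* Algorithm 1 computes $O(n)$ capacities and compares $O(nk)$ pairs of left sets. It remains to find a walk of polynomial length from $Q_0$ to $\pi Q_0$.

Call a walk from $Q_0$ to $(x\,y)Q_0$ a *certificate* for the pair $x,y$. Given a walk from $Q_0$ to $Q$ and a walk from $Q$ to $(x\,y)Q$, we obtain a certificate by concatenating them and appending the relabeled reverse of the first.

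Steps 1 and 2 of Lemma 12 exhibit $O(n)$ memberships, each by an explicit walk of polynomial length from $Q_0$. Any two of these at the same hub are joined by a walk of polynomial length through $Q_0$. Applied to that walk, the proofs of Lemmas 9 and 10 give a polynomially long chain of directly exchanged pairs. Each direct exchange uses a prefix of the walk, at most one replayed stretch, a bounded number of shifts, $O(n^3)$ resets found by Fact A, and $O(k)$ further transfers. So each has a certificate of polynomial length.

We thus obtain, in polynomial time, a graph on the agents whose edges have such certificates and whose components are preserved by $\pi$. By placing the leaves of a spanning forest one at a time, write $\pi=\tau_1\cdots\tau_r$ as a product of $r\le k^2$ edge transpositions. The certificate for $\tau_i$, relabeled by $\tau_1\cdots\tau_{i-1}$, leads from $\tau_1\cdots\tau_{i-1}Q_0$ to $\tau_1\cdots\tau_iQ_0$. Concatenating these walks and applying Lemma 7 gives the stated bounds. ∎

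The classic safeguard is therefore available in this setting. Running Algorithm 1 first turns any solver that succeeds on solvable instances, such as CBS, into a complete one, at polynomial additional cost.

## 6 Agents with Size and Real-Valued Waits

Continuous-time MAPF usually permits waits of any real length (Andreychuk et al. 2022). In the *spaced problem*, the graph and the moves are as in Section 2, but an agent may wait at a vertex for any real duration. Any two agents must always be at distance at least 1 in $\widehat G$. By rescaling, this covers any safety distance that divides all edge lengths. The proof below uses the rounding known as digitization (Henzinger, Manna, and Pnueli 1992).

**Theorem 15.** *Every solution in the sense of Section 2 solves the spaced problem. Conversely, if the spaced problem is solvable, then so is the problem of Section 2.*

*Proof.* Subdivide all edges into unit edges, and consider a solution of Section 2 at time $t+\theta$, where $t$ is an integer and $0<\theta<1$. No two agents are inside the same unit edge. No agent waits at an end of a unit edge that is in use. If two unit edges in use share an end, one agent is leaving that end and the other is approaching it. Their distance through it is $\theta+(1-\theta)=1$. Every other route between two agents contains a whole unit edge. By continuity, the spacing also holds at integer times.

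Conversely, take a spaced solution and round every departure and arrival time down to an integer. Moves keep their durations. Stays of different agents at one vertex were at least one time unit apart, because speeds are at most 1, so they remain disjoint. In particular, moves along an edge in the same direction still start at different times. For opposite moves by different agents, the first arrived at an endpoint at least one unit before the second left it, and this remains true. So the rounded solution has no conflict. ∎

**Corollary 16.** *Let $G$ be drawn with its vertices at integer points and its edges as horizontal or vertical segments that meet only at common endpoints. Let durations equal lengths, and allow agents to touch. Then solvability is decidable, and solutions are constructible, in polynomial time for:*

1. *diamonds $\{(\xi,\eta):|\xi|+|\eta|\le\frac12\}$ with arbitrary real waits;*
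2. *disks of any positive radius at most $\sqrt2/4$ with unit waits.*

*Proof.* Distance in $\widehat G$ is never less than $L_1$ distance. Two points of the drawing at $L_1$ distance below 1 lie on one unit segment of the drawing, or on two with a common end. For such points the two distances agree. So case 1 is exactly the spaced problem.

A disk of radius at most $\sqrt2/4$ contains its center and fits inside the diamond. By Theorem 15, case 2 therefore has exactly the solutions of Section 2. In both cases Theorem 13 applies. ∎

## 7 Direction-Dependent Durations and Crossing Edges

We now show that neither the symmetry of durations nor the absence of crossings can be dropped from Theorem 13, unless P = NP.

**Theorem 17.** *If the two directions of an edge may have different durations, solvability for point agents with unit waits is NP-hard, even with durations in $\{1,2\}$.*

*Proof.* It is NP-complete to decide whether the vertices of a digraph can be partitioned into directed cycles of length at least 3 (Garey and Johnson 1979, problem GT13). Given a digraph on $\nu\ge3$ vertices, let $H$ be the complete graph on them. A move from $u$ to $v$ lasts 2 if $(u,v)$ is an arc, and 1 otherwise. Take the bay instance on $H$ with $k=2\nu$.

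Suppose it is solvable. No agent can pass agent $k$ while $k$ stays on the attached path, including $w$. So agent $k$ must enter $\widehat H\setminus\{w\}$. When it first does so, at time $t$, all other agents are already there. Hence $2\nu$ agents are in $\widehat H\setminus\{w\}$ during $(t,t+1)$.

Each of them is performing an action that began at a vertex of $H$ at time $t$ or $t-1$. At most $\nu$ such actions begin at each time. So one began at every vertex at time $t-1$, and these actions all last 2. They follow arcs, they end at distinct vertices, and no two of them are opposite. They form the required partition.

Conversely, use the cycles of a partition as rings. Their total capacity is $2\nu$. The transfers of Lemma 7 remain valid, since each ring is run in one direction only. Load the agents in order, filling the ring through $w$ last. Agents $k-1$ and $k$ both end up on that ring. Unload agent $k-1$, then agent $k$, and then the others in reverse order. ∎

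For a symmetric digraph, this construction is an instance of Section 2, and it is solvable exactly when the underlying graph has a 2-factor. So every exact solvability test for integer durations also solves a matching problem.

The next reduction uses paths with forbidden pairs (Gabow, Maheshwari, and Osterweil 1976). Crossings were used to express such constraints by Kratochvíl, Lubiw, and Nešetřil (1991).

**Theorem 18.** *Let $G$ be drawn in the plane with straight edges that may cross. Let every action last one unit, let each edge be traversed at constant speed, and let point agents conflict when they coincide in the plane. Then solvability is NP-hard.*

*Proof.* Given a CNF formula, build a chain of gadgets from a vertex $s$ to a vertex $t$. Each variable contributes two parallel paths, one for each truth value. Each clause contributes one parallel path for each of its literals.

For every occurrence of a literal, mark an edge on its clause path and an edge on the variable path that falsifies it. These two edges form a *forbidden pair*. Make the paths long enough that the graph is simple and the marked edges are pairwise vertex-disjoint. The formula is satisfiable exactly when some path from $s$ to $t$ along the chain contains no forbidden pair.

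Add a vertex $z$ adjacent to $s$ and $t$. Add a copy of $K_4$ on $s$ and three new vertices, one of which is $a$. Occupy every vertex, and ask for the agents at $z$ and $a$ to be interchanged.

Suppose the drawing has this property: two simultaneous actions without a classic conflict collide exactly when their edges form a forbidden pair. Then a legal step consists of disjoint rotations that together use no forbidden pair. The agent at $z$ can move only if the formula is satisfiable. If it is satisfiable, rotate along the corresponding cycle to bring that agent to $s$. Interchange it with the agent at $a$ by rotations in $K_4$, and rotate back.

To construct the drawing $p$, impose the relation $p(a_1)+p(a_2)=p(a_3)+p(a_4)$ for each forbidden pair $\{a_1a_2,a_3a_4\}$. The two edges then share their midpoint, so simultaneous moves on them collide. Solve each relation for one of its points, and treat the remaining points as variables.

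Consider actions $u\to v$ and $u'\to v'$ without a classic conflict, where waits are allowed. The linear forms $f=p(u)-p(u')$ and $g=p(v)-p(v')$ are nonzero. The actions collide exactly when $(1-\theta)f+\theta g=0$ for some $\theta\in[0,1]$.

If the forms are linearly independent, we require $\det(f,g)\ne0$, which excludes a collision. If $g=\lambda f$, we require $\|f\|^2\ne0$, and a collision then needs $\lambda<0$. In that case the formal vector $(v-v')+|\lambda|(u-u')$ is a combination of the relations. It is nonzero, because the actions are not a swap, and it involves at most four vertices. The relations have disjoint supports of size four, so the vector is a multiple of one of them. Its signs show that $\{uv,u'v'\}$ is a forbidden pair.

We have required polynomially many nonzero polynomials of degree 2 not to vanish. Fix the coordinates one at a time. Each polynomial becomes identically zero for at most two values of the next coordinate. So suitable integers of polynomial size can be found in polynomial time. ∎

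## 8 Conclusion

For point agents on undirected graphs without crossings, with integer durations and unit waits, MAPF has a complete polynomial-time solver. Durations affect solvability only through the number of agents that parts of the graph can keep in motion, and weighted matching computes that number exactly. The solver also handles small disks with unit waits, and diamonds of diameter one with real-valued waits, on rectilinear integer roadmaps without crossings.

Of the three obstacles named by Walker and Sturtevant, non-unit durations are thus tractable in this setting, while crossings and large agents are each hard on their own. The solutions constructed here are not optimal. Our results do not cover irrational durations or fixed waits longer than the time resolution.
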